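# Universality of the fractal dimensions and convergence of the virial expansion for the critical hierarchical sigma model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Efetov's supersymmetric σ-model and ultrametric random matrices on a hierarchical lattice, in the unitary symmetry class and at the critical decay of the couplings. For every coupling strength and every real $q>1$ we prove that the fractal dimension $d_q$ of the averaged eigenfunction moments exists and is the same in the two models. For the matrices, at any energy with positive density of states, it depends on the microscopic model only through the product $B$ of this density and the hopping amplitude. We also prove that the virial expansion of $d_q$ in powers of $B$ has a positive radius of convergence and sums to the true exponent.

## 1. Introduction

The field theory of Anderson transitions rests on the expectation that a disordered Hamiltonian and the non-linear σ-model of its symmetry class [1, 2] have the same critical exponents. The most characteristic of these are the fractal dimensions $d_q$ of the eigenfunctions [3]. The σ-model can be derived only for a large conductance or a large number of orbitals, so this expectation is a universality conjecture.

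Ossipov [4] tested it at strong coupling, where no such derivation is available. He constructed a virial expansion of the σ-model and found that its first term agrees with the one known for almost diagonal random matrices [5]. He also argued that the agreement persists to all orders, provided that a large scale approximation is valid. This leaves open whether the series converges, whether it describes the actual exponents, and whether the equivalence holds beyond perturbation theory.

We answer these questions on the hierarchical lattice. The corresponding matrices were introduced by Fyodorov, Ossipov and Rodriguez [6], who computed $d_q$ to first order and proposed to study the associated σ-model. That model was treated perturbatively at weak coupling in [7], where it is expected to share the critical properties of the matrices. Von Soosten and Warzel [8] described the ensemble by iterated Dyson Brownian motion and obtained rigorous results on both sides of the transition. Their results do not cover the critical point.

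Our proof has two parts. We first show that the renormalization group converges to a unique fixed point at every coupling. The tool is a maximum principle for Dyson Brownian motion, obtained from a duality with Brownian motion in three dimensions. We then express $d_q$ through a compact transfer operator at this fixed point, and show that every model selects the same growth rate.

Section 2 states the results. Section 3 derives the renormalization group equation, and Section 4 constructs its fixed point. Section 5 treats the moments of the eigenfunctions and Section 6 the virial expansion. Two technical arguments are given in the appendices.

## 2. Models and results

Fix a branching number $M\ge2$ and put $N=M^n$. The letter $W$ always denotes an independent GUE matrix of the appropriate size, with $\langle W_{ij}W_{kl}\rangle=\delta_{il}\delta_{jk}$.

Let $h_0$ be a random Hermitian $K\times K$ matrix with an arbitrary distribution. For $b>0$ define

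$$h_n=h_{n-1}^{(1)}\oplus\dots\oplus h_{n-1}^{(M)}+bM^{-n}W, \tag{1}$$

where the blocks are independent copies of $h_{n-1}$. The size of $h_n$ is $\mathcal N=KN$. For $M=2$, $K=1$ and Gaussian $h_0$ this is the critical ensemble of [6], in the recursive form used in [8]. In terms of the eigenvalues $E_j$ and normalized eigenvectors $\varphi_j$, set

$$\rho_n(E)=\frac1N\Big\langle\sum_j\delta(E-E_j)\Big\rangle,\qquad I_q(n,E)=\frac{1}{N\rho_n(E)}\Big\langle\sum_{j,x}|\varphi_j(x)|^{2q}\delta(E-E_j)\Big\rangle .$$

The σ-model has a $4\times4$ supermatrix $Q_m$ of the unitary class [2, 4] at each of the $N$ sites. We list the two bosonic components first, so that $\Lambda=\mathrm{diag}(1,-1,1,-1)$. The measure $dQ$ is the invariant Berezin measure, with $\int dQ\,e^{-\mathrm{Str}\,\Lambda Q}=1$. The action is

$$\mathcal S_n=\frac{\pi^2B^2}{2}\sum_{j=1}^nM^{-2j}\sum_{|\mathcal B|=M^j}\mathrm{Str}\Big(\sum_{m\in\mathcal B}Q_m\Big)^2, \tag{2}$$

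where $\mathcal B$ runs over the blocks of the hierarchy. This is the model of [4] with a coupling matrix decaying as the inverse square of the ultrametric distance. Strong coupling means small $B$.

Let $\nu=(1,1,0,0)^T$ and $\nu^*=(1,-1,0,0)$. The moments of the local density of states, at a broadening of $\eta$ level spacings, are

$$J_q^\sigma(n,\eta)=\int DQ\,\Big(\frac\pi2\nu^*Q_1\nu\Big)^q\exp\Big(-\mathcal S_n-\frac{\pi\eta}{N}\sum_m\mathrm{Str}\,\Lambda Q_m\Big).$$

Up to normalization, the eigenfunction moment is the limit of $(\eta/N)^{q-1}J_q^\sigma$ as $\eta\to0$.

**Theorem 1.** For every $M\ge2$ and real $q>1$ there is a function $d_q(B)$, $B>0$, with the following properties as $n\to\infty$.

(a) For every $h_0$, $b$ and $E$, the limit $\rho(E)=\lim\rho_n(E)$ exists. If it is positive, then

$$I_q(n,E)=N^{-(q-1)d_q(B)+o(1)},\qquad B=b\rho(E).$$

(b) For every $B>0$, uniformly in $0<\eta\le1$,

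$$(\eta/N)^{q-1}J_q^\sigma(n,\eta)=N^{-(q-1)d_q(B)+o(1)}.$$

**Theorem 2.** For every $M\ge2$ and $q>1$ there is $B_0>0$ such that $d_q(B)$ is the sum of a convergent power series for $0<B<B_0$. The series begins with

$$d_q(B)=\frac{\pi}{\ln M}\sqrt{\frac{M-1}{M+1}}\;\frac{\Gamma(q-1/2)}{\Gamma(q)}\,B+O(B^2). \tag{3}$$

For $M=2$ the first coefficient is the one calculated in [6].

## 3. Renormalization group equation

### 3.1. Preliminary estimates

We approach the σ-model through the *orbital model*. This is (1) with $b=B$, $E=0$ and $h_0=\sqrt K\,(W/\pi+\gamma_0)$, where $\gamma_0$ is a standard Gaussian scalar. For this model we put $\rho=1$.

Constants never depend on $n$. In the orbital model they do not depend on $K$ either, and $o(1)$ then refers to $n,K\to\infty$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

The rescaled matrices $H_n=N\rho\,(h_n-E)$ satisfy

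$$H_n=M\big(H^{(1)}_{n-1}\oplus\dots\oplus H^{(M)}_{n-1}\big)+\sqrt t\,W,\qquad t=B^2. \tag{4}$$

Let $H$ be this matrix with $t$ replaced by any $s\in[0,t]$, and let $\lambda_j$ be its eigenvalues. The following two properties hold for $n\ge2$, and for all $n$ in the orbital model.

**(R1)** $H=H'+\ell\gamma$, where $\gamma$ is a standard Gaussian independent of $H'$ and $\ell\asymp\sqrt{\mathcal N}$.

**(R2)** For $H$ and for $H'$, the $k$th factorial moment of the number of eigenvalues in any interval $I$ is at most $(C|I|)^k$.

In the orbital model, $\gamma$ comes from the mean of the variables $\gamma_0$. In the general model, split the diagonal of the noise added at the first step into two independent halves, and use the mean of one half.

Property (R2) follows from a theorem of [9]. If independent GUE blocks $W/\sqrt{k_i}$ of sizes $k_i$ are added along the diagonal of any Hermitian matrix, the $k$th factorial moment is at most $(C|I|\sum_i k_i)^k$, with an absolute constant $C$. For blocks of size one see also [10]. We apply this to the grains, or to the unused half of the diagonal.

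Put $\Theta(\eta)=\sum_j\eta^2/(\lambda_j^2+\eta^2)$ for $\eta>0$. Cutting the line into intervals and using convexity, we obtain from (R2)

$$\langle e^{a\Theta(\eta)}\rangle\le e^{C_a\eta},\qquad \Big\|\sum_j\frac1{1+|\lambda_j|}\Big\|_k\le C_k\ln\mathcal N. \tag{5}$$

The same bounds hold around any other energy.

To see that $\rho(E)$ exists, set $\rho=1$ in the definition of $H_n$ for the moment. Let $G(z)=\mathrm{Tr}(H-z)^{-1}$. Itô's formula gives $\partial_s\langle G\rangle=\frac12\partial_z\langle G^2\rangle$. By (R1), $\langle G^2\rangle$ is a Gaussian convolution of width $\ell$. Moving the contour of this convolution to height $\ell$ bounds its derivative near the real axis by $C\ell^{-1}\ln^2\mathcal N$. Hence

$$|\rho_n(E)-\rho_{n-1}(E)|\le C\mathcal N^{-1/2}\ln^2\mathcal N.$$

Thus $\rho_n(E)$ converges, and in the orbital model $\rho_n(0)=1+o(1)$. From now on $\rho>0$. The mean density of $H$ is then $1+o(1)$ on bounded intervals.

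A *mark* is a vector $\psi$. It defines

$$w_j=|(\varphi_j,\psi)|^2,\qquad X(\eta)=\sum_j\frac{w_j\eta}{\lambda_j^2+\eta^2},\qquad J(\eta)=\langle X(\eta)^q\rangle,\qquad J=J(1).$$

In the step (4), a mark $\psi$ becomes $\sqrt M\psi$, placed in a uniformly chosen block. We call a mark *admissible* if $\gamma$ is independent of $(H',\psi)$ and $\|X(1)\|_k\le C_kN$ for all $k$. Interpolation between $L^q$ and $L^{2q}$ then gives, for every $\varepsilon>0$ and all $q'>q$ close enough to $q$,

$$\|X(1)\|_{q'}^q\le CN^\varepsilon(1+J). \tag{6}$$

The *standard mark* is $\sqrt{\mathcal N}e_x$, with $x$ uniformly distributed. It is admissible: for fixed $K$ we have $X(1)\le\mathcal N$, and in the orbital model unitary invariance within a grain gives $\langle X(1)^k\rangle\le k!\,N^k\langle\Theta(1)^k\rangle$. Its weights have conditional mean one, so $J\ge c>0$.

### 3.2. Superfields

Consider the supermatrices

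$$S=\begin{pmatrix}S_B&\alpha\\ \beta&S_F\end{pmatrix},\qquad S_B=i\eta\sigma_3,\qquad S_F=i\mathbf y\cdot\boldsymbol\sigma. \tag{7}$$

The eight entries of $\alpha,\beta$ generate a Grassmann algebra, which we equip with the $\ell^1$ norm of the coefficients. Define

$$P=\prod_j\mathrm{Sdet}(\lambda_j-S)^{-1},\qquad \mathsf X=\frac1{2i}\sum_jw_j\,\nu^*(\lambda_j-S)^{-1}\nu,\qquad F=P\,\mathsf X^q .$$

The numerical parts of $P$ and $\mathsf X$ are $\prod_j(\lambda_j^2+\mathbf y^2)/(\lambda_j^2+\eta^2)$ and $X(\eta)$. For $H_n$ we write $Z_n=\langle P\rangle$ and $\Psi_n=\langle F\rangle$.

For $a>0$ let

$$\Omega_a=\{(\eta,\mathbf y)\in\mathbb C^4:\ |\mathrm{Im}\,\eta|+|\mathbf y|<4(\mathrm{Re}\,\eta-a)\}.$$

Let $\mathcal X(a,\kappa)$ be the Banach space of Grassmann-valued holomorphic functions on $\Omega_a$ with finite norm $\sup e^{-\kappa\,\mathrm{Re}\,\eta}\|F\|$. Our main space is $\mathcal X=\mathcal X(1,\kappa)$. By Montel's theorem, $\mathcal X(\frac12,\kappa')$ embeds compactly in $\mathcal X$ for $\kappa'<\kappa$. On its bounded sets, pointwise convergence therefore implies convergence in $\mathcal X$.

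Appendix A shows that $P$ and $F$ are holomorphic on $\Omega_a$ and that

$$\|P-1\|\le e^{C\Theta}-1,\qquad \|F\|\le CX^qe^{C\Theta},\qquad \|F-\tilde F\|\le CX^{q-1}(X-\tilde X)e^{C\Theta}. \tag{8}$$

Here $X$ and $\Theta$ are evaluated at $|\eta|$, and the tilde refers to smaller weights $\tilde w_j\le w_j$. Note that $X(|\eta|)\le C|\eta|X(1)$.

The function $Pe^{-k\mathsf X}$ is a Gaussian superintegral of $e^{i\bar\Phi(S-H)\Phi}$, with sources independent of $H$ and $S$. On this exponential the generator $\frac12\mathrm{Tr}\,\partial_H^2$ of the noise acts as $\frac12\mathrm{Str}\,\partial_S^2$. The two operators thus agree on $P$ times any polynomial in $\mathsf X$, and hence on $F$.

To restrict this identity to the matrices (7), add scalars $u$ and $u'$ to $S_B$ and $S_F$, and off-diagonal entries $a_{12},a_{21}$ to $S_B$. Then

$$\tfrac12\mathrm{Str}\,\partial_S^2=\tfrac14\Delta_{\mathbf y}-\tfrac14\partial_\eta^2+\partial_{a_{12}}\partial_{a_{21}}+\Delta_G+\tfrac14\partial(\partial-2\partial_{u'}), \tag{9}$$

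where $\partial=\partial_u+\partial_{u'}$ and $\Delta_G$ is a constant operator on the Grassmann algebra.

Conjugation of $S$ by a bosonic $SL_2$ matrix that preserves the line through $\nu$ multiplies $F$ by a constant. The generators of this subgroup are $\sigma_1$ and $\nu\nu^*$, and their commutators with $\sigma_3$ span the off-diagonal matrices. So small $a_{12},a_{21}$ can be removed by a conjugation depending only on $a_{12}/\eta$ and $a_{21}/\eta$. This replaces $\eta^2$ by $\eta^2-a_{12}a_{21}$. The first four terms of (9) therefore act on $F$ as

$$\mathcal A_q=\tfrac14\Delta_{\mathbf y}-\tfrac14\eta^{-1}\partial_\eta^2\,\eta+\eta^{-2}V_q+\Delta_G, \tag{10}$$

with another constant operator $V_q$.

By Appendix A, the propagator $e^{s\mathcal A_q}$ is bounded on each $\mathcal X(a,\kappa)$, uniformly for $s\le t$. Moreover,

$$U_q=e^{t\mathcal A_q}:\ \mathcal X(M,\kappa)\to\mathcal X(\tfrac12,\kappa)\quad\text{is bounded.} \tag{11}$$

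**Lemma 1.** The functions $Z_n$ are bounded in some $\mathcal X(\frac12,\kappa_0)$. Given a small $\varepsilon>0$, take $\kappa$ large enough. Then for admissible marks

$$cJ\le\|\Psi_n\|\le CN^\varepsilon(1+J), \tag{12}$$

$$\big\|\Psi_n-U_q\big[(Z_{n-1}^{M-1}\Psi_{n-1})(S/M)\big]\big\|\le C\mathcal N^{-1/4}(1+\|\Psi_{n-1}\|). \tag{13}$$

The estimate (13) also holds with $q=0$ and $\Psi=Z$.

*Proof.* The upper bounds follow from (5), (6), (8) and Hölder's inequality. At $\eta=2M$, $\mathbf y=(0,0,2M)$, which lies in $\Omega_M$, the numerical part of $\langle F\rangle$ is $J(2M)\ge cJ$. This proves (12).

At $s=0$, the average $\langle F\rangle$ equals the square bracket in (13). It evolves by $\mathcal A_q$ plus the average of the last term of (9). The derivative $\partial$ shifts $H$ by a scalar, so we integrate it by parts in $\gamma$ and gain a factor $\ell^{-1}$. The derivative $\partial_{u'}$ costs a factor $C(1+\sum_j(1+|\lambda_j|)^{-1})$ in (8), by Appendix A.

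The extra term thus has norm at most $C\mathcal N^{-1/4}(1+J)$, with $J$ taken at time $s$. Duhamel's formula and Gronwall's inequality in $\mathcal X(M,\kappa)$ bound this $J$ by $C(1+\|\Psi_{n-1}\|)$. A second use of Duhamel's formula gives (13). ∎

### 3.3. The σ-model as a limit

A generic $S$ with $\mathrm{Str}\,S=0$ is conjugate to $\mathrm{diag}(u+i\eta,u-i\eta,u+iy,u-iy)$, whose entries may have nilpotent parts. We shall twice use the following consequence.

**(D)** A holomorphic function of such $S$ that is invariant under conjugations and scalar shifts is determined by its values at numerical diagonal matrices with $u=0$.

**Lemma 2.** For fixed $n$ and $\eta>0$, the orbital model with the standard mark satisfies $J(\eta)\to J_q^\sigma(n,\eta)$ as $K\to\infty$.

*Proof.* Put

$$Z_n^\sigma(S)=\int DQ\,\exp\Big(-\mathcal S_n+\frac{i\pi}N\sum_m\mathrm{Str}\,SQ_m\Big).$$

Define $\Psi_n^\sigma$ by inserting $(\frac\pi2\nu^*Q_1\nu)^q$. The numerical part of $\mathcal S_n$ is non-negative. The source decays exponentially in the non-compact variables, and all other factors grow polynomially. Both integrals therefore belong to $\mathcal X$ for large $\kappa$.

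They have the conjugation property used in (10). The top term of (2) is generated by $\frac12\mathrm{Str}\,\partial_S^2$, and $\partial$ acts as zero because $\mathrm{Str}\,Q=0$. So they satisfy (13) with no error. By induction and Vitali's theorem, it is enough to prove convergence at $n=0$.

At $n=0$ the levels converge to the sine process, and the weights to independent exponential variables of mean one. The estimates above give uniform integrability. For the sine process the ratio formula [11] reads

$$\Big\langle\prod_j\frac{\lambda_j^2+y^2}{\lambda_j^2+\eta^2}\Big\rangle=\frac{(\eta+y)^2e^{-2\pi(\eta-y)}-(\eta-y)^2e^{-2\pi(\eta+y)}}{4\eta y}.$$

The right side is also Efetov's one-site integral [2]. By (D), $\langle P\rangle=Z_0^\sigma$. Averaging over the weights and using the rank-one determinant formula gives

$$\langle Pe^{-k\mathsf X}\rangle=Z_0^\sigma(S+\tfrac{ik}2\nu\nu^*)=\int dQ\,e^{i\pi\,\mathrm{Str}\,SQ-\frac{\pi k}2\nu^*Q\nu},\qquad k\ge0.$$

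A fractional derivative in $k$ yields $\langle F\rangle=\Psi_0^\sigma$. ∎

## 4. The fixed point

**Proposition 3.** In every model, $Z_n\to Z_B$ in $\mathcal X$, where $Z_B$ depends only on $B$ and $M$. The function $Z_B$ is the average of $P$ over a stationary point process of density one, and $Z_B=U_0[Z_B(S/M)^M]$.

Take any sequence $n\to\infty$, with $K\to\infty$ in the orbital model. Pass to a subsequence along which the spectra of $H_n,H_{n-1},\dots$ converge in law, and the averages $\langle P\rangle$ converge at all intermediate times $s$. This is possible by (R2) and equicontinuity in $s$.

The limit processes have density one, and they are stationary by (R1). The last term of (9) vanishes in the limit. By (D), it remains to show that the numerical part $z$ of $\langle P\rangle$ is the same for all such limits.

### 4.1. A maximum principle

Let $e_j$ be independent exponential variables of mean one. For real $\mathbf y$ put $y=|\mathbf y|$ and

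$$T_y=\sum_j\frac{e_j}{\lambda_j^2+y^2},\qquad x=\eta^2-y^2 .$$

Then $z=\langle e^{-xT_y}\rangle$ for $\mathrm{Re}\,x>0$.

On invariant functions with bosonic eigenvalues $a_i$ and fermionic eigenvalues $c_i$, the operator $\mathrm{Str}\,\partial_S^2$ has the radial form [12]

$$\mathcal C^{-1}\sum_i(\partial_{a_i}^2-\partial_{c_i}^2)\,\mathcal C,\qquad\mathcal C=\det\frac1{a_i-c_j}.$$

Here $\partial\mathcal C=0$, and $\mathcal C$ is even in $u-u'$. At $u=u'$ it is proportional to $\eta y/x^2$. Hence $V=z/x^2$ satisfies $4\partial_sV=(\Delta_{\mathbf y}-\eta^{-1}\partial_\eta^2\eta)V$. In the variables $(x,\mathbf y)$ this reads

$$4\partial_sV=\Delta V-4\,\mathbf y\cdot\nabla\partial_xV-4x\,\partial_x^2V-12\,\partial_xV .$$

The equation holds on all of $\mathbb R^3$, since $z$ is analytic in $\mathbf y$.

Now $V=\int_0^\infty e^{-xT}\,T\,v\,dT$, where $v=\langle(1-T_y/T)_+\rangle$. Inverting the Laplace transform gives, in the sense of distributions,

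$$\partial_sv=\tfrac14\Delta v+T\,\mathbf y\cdot\nabla v-T^2\partial_Tv .$$

With $\mathbf p=T\mathbf y$ in place of $\mathbf y$, this becomes

$$\partial_sv+T^2\partial_Tv=\tfrac14T^2\Delta_{\mathbf p}v .$$

Along each curve $1/T+s=\mathrm{const}$ we have the heat equation in $\mathbb R^3$, with time $T$. Since $v$ is bounded and continuous, it is given by the heat kernel.

Put $m_y=yT_y$ and $f(p,y)=\langle(p-m_y)_+\rangle$, so that $f=pv$. Multiplication by $p$ turns radial heat flow in $\mathbb R^3$ into heat flow on the half-line with absorption at zero. Therefore

$$f_t(p,y)=\mathbf E\,f_0(p',y'),\qquad y'=p'\Big(\frac yp+t\Big). \tag{14}$$

Here $p'$ is a standard Brownian motion started at $p$, killed at zero, and run for the time

$$\tau=\frac{tp^2}{2y(y+tp)}.$$

Killed paths contribute zero. The kernel in (14) is positive and has mass at most one, whatever the value of $t$.

### 4.2. Uniqueness

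Consider two limits, possibly from different models. Let $D_j(p,y)$ be the absolute difference of their functions $f$, taken $j$ generations below the top. Clearly $D_j\le p$.

Both variables $m_y$ have mean $\pi$, so $D_j$ is also the absolute difference of the two averages $\langle(m_y-p)_+\rangle$. By (R2), $\langle m_y^2\rangle\le C$ for $y\ge1$. Hence $D_j\le C/p$ for $y\ge1$.

The direct sum in (4) replaces $m_y$ by $M^{-1}\sum_im_{y/M}^{(i)}$, with independent summands. We exchange these summands one at a time, as in the method of probability metrics [13]. Together with (14) this gives

$$D_j(p,y)\le\mathbf E\,D_{j+1}(p'',y''),\qquad p''=Mp'-\Sigma,\qquad y''=y'/M.$$

Here $\Sigma\ge0$ is the sum of the other $M-1$ summands, and the exchanged index is chosen uniformly. The path is also killed if $p''\le0$.

Iteration defines a Markov chain $(p_j,y_j)$. Take $\delta$ so small that $p_0\in[\delta,1/\delta]$, and stop the chain when it is killed or $p_j$ leaves this interval. After any step, $y''\ge tp''/M^2$. Thus $D_j\le C\delta$ at the stopping point if $\delta$ is small.

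Let $a_j$ be the probability that the chain is still running at step $j$. Since $\mathbf E\,p'=p$, we have $\mathbf E\,y''\le(y+t/\delta)/M$. The expectation of $y_j$ over running paths is therefore at most $Y_0=y_0+t/\delta$.

From a running state with $y\le Y$, the chain is killed with probability at least $c(Y,\delta)>0$, because $p^2/\tau=2y(y+tp)/t$ is bounded. Thus

$$a_{j+1}\le a_j-c(Y,\delta)\,(a_j-Y_0/Y).$$

Since $Y$ is arbitrary, $a_j\to0$. Consequently $D_0\le C\delta$, and so $D_0=0$. The function $f$ determines $z$, which proves Proposition 3. ∎

## 5. Moments of the eigenfunctions

Define the transfer operator

$$L\Psi=U_q\big[(Z_B^{M-1}\Psi)(S/M)\big].$$

By (11) it maps $\mathcal X(1,\kappa)$ into $\mathcal X(\frac12,\kappa_0+(\kappa-\kappa_0)/M)$. It is therefore compact for $\kappa>\kappa_0$. Lemma 1 and Proposition 3 give

$$\|\Psi_n-L\Psi_{n-1}\|\le o(1)\|\Psi_{n-1}\|+C\mathcal N^{-1/4}. \tag{15}$$

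For a fixed finite marked matrix let

$$\bar F_{H,\psi}=\int_{\mathbb R}F_{H-e,\psi}\,de .$$

Let $\mathcal F_q$ be the closed span of these functions, and set

$$r_q=\sup_{H,\psi}\ \limsup_{k\to\infty}\|L^k\bar F_{H,\psi}\|^{1/k}=M^{(q-1)(1-d_q(B))}. \tag{16}$$

The last equality defines $d_q(B)$. The number $r_q$ does not depend on $\kappa>\kappa_0$, because a power of $L$ maps each of these spaces boundedly into any other. It thus depends only on $q$, $B$ and $M$. We shall show that $J=r_q^nN^{o(1)}$ for the standard mark.

We use the cone argument familiar from the Poincaré–Perron theory of difference equations. Suppose that no eigenvalue of $L$ has modulus $r>0$. Let $\Pi$ be the spectral projection onto the eigenvalues of larger modulus. There are $r_-<r<r_+$ and an equivalent norm with $\|\Psi\|=\max(\|\Pi\Psi\|,\|(1-\Pi)\Psi\|)$ such that

$$\|L\Pi\Psi\|\ge r_+\|\Pi\Psi\|,\qquad\|L(1-\Pi)\Psi\|\le r_-\|(1-\Pi)\Psi\|. \tag{17}$$

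If $r>r_q$, then $\Pi$ annihilates $\mathcal F_q$. If $r<r_q$, then $\Pi\bar F_{H,\psi}\ne0$ for some $H,\psi$.

### 5.1. Upper bound

We claim that for the standard mark

$$\mathrm{dist}(\Psi_n,\mathcal F_q)=o(\|\Psi_n\|). \tag{18}$$

Let $A_m$ be the total weight of the levels in $[m,m+1)$. By (R1), shifting $H$ by at most $\ell$ changes its law by a density with bounded moments of every order. So (6) gives, for $q'>q$ close to $q$,

$$\|A_m\|_{q'}^q\le CN^\varepsilon J,\qquad|m|\le\ell. \tag{19}$$

The sum $\sum_{|\lambda_j|>\ell}w_j/\lambda_j^2$ is at most $\mathcal N/\ell^2\le C$, and its mean is $O(1/\ell)$. Its $L^{q'}$ norm is therefore $O(\ell^{-1/q'})$.

Put $R=\mathcal N^{1/4}$ and $\psi^R=1_{[-R,R]}(H)\psi$. We compare $\Psi_n$ with

$$\frac1{2R}\langle\bar F_{H,\psi^R}\rangle=\frac1{2R}\int\langle F_{H-e,\psi^R}\rangle\,de\ \in\mathcal F_q .$$

Using (R1), (8), (19) and Minkowski's inequality, we have

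$$\begin{aligned}
\|\langle F_{H-e,\psi}\rangle-\Psi_n\|&\le CN^\varepsilon J\,R/\ell, &&|e|\le R,\\
\|\langle F_{H-e,\psi}-F_{H-e,\psi^R}\rangle\|&\le CN^\varepsilon J\,\big[(1+R-|e|)^{-1}+\ell^{-1/q'}\big], &&|e|\le R,\\
\|\langle F_{H-e,\psi^R}\rangle\|&\le CN^\varepsilon J\,(1+|e|-R)^{-q}, &&|e|>R.
\end{aligned}$$

For small $\varepsilon$, integration over $e$ proves (18).

Take $r>r_q$. Then $\Pi\Psi_n=o(\|\Psi_n\|)$. Since $\|\Psi_n\|\ge c$, (15) and (17) show that eventually $\|\Psi_n\|\le r\|\Psi_{n-1}\|$. Hence $J\le Cr^n$. In particular $r_q\ge1$.

### 5.2. Lower bound

The following lemma is proved in Appendix B.

**Lemma 4.** Let $(H^\circ,\psi^\circ)$ be a finite marked matrix with simple spectrum, and let $\delta_0>0$. There is $c>0$ such that the following holds for all large $n$, and large $K$ in the orbital model. One can give the levels of $H_n$ weights $w_j\le\|\psi^\circ\|^2$, depending only on the differences of the levels, such that for some number $\iota\ge c$

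$$\big\|\iota^{-1}\langle F\rangle-\bar F_{H^\circ,\psi^\circ}\big\|\le\delta_0 .$$

Take $M^{-1/4}<r<r_q$, and choose $H^\circ,\psi^\circ$ with $\Pi\bar F_{H^\circ,\psi^\circ}\ne0$. By continuity we may assume that $H^\circ$ has simple spectrum.

Apply Lemma 4 at a large generation $n_0$. Use the mark $\psi'=\sum_j\pm\sqrt{w_j}\,\varphi_j$, with independent random signs, and pass it to the later generations. Denote the resulting quantities by $\Psi_n'$ and $J'$.

Khinchin's inequality gives, for every non-negative matrix $A$ on the marked block $\mathcal B$,

$$\langle(\psi',A\psi')^k\rangle_{\rm signs}\le C_k(\mathrm{Tr}\,A)^k .$$

The mark is unchanged by scalar shifts, so it is admissible. The same inequality and Jensen's inequality give

$$J'\le C\Big\langle\Big(\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\mathcal N\,\mathrm{Im}(H_n-i)^{-1}_{xx}\Big)^q\Big\rangle\le CJ. \tag{20}$$

For small $\delta_0$, the vector $\Psi'_{n_0}$ lies in a cone $\|\Pi\Psi\|\ge\delta\|\Psi\|$ and has norm at least $c$. Neither $\delta$ nor $c$ depends on $n_0$.

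If $n_0$ is large, (15) and (17) show by induction that $\Psi'_n$ stays in this cone and that $\|\Pi\Psi_n'\|$ is multiplied by at least $r$ at each step. The additive error in (15) remains relatively small because $r>M^{-1/4}$. By (12) and (20),

$$c\,r^{n-n_0}\le\|\Psi'_n\|\le CN^\varepsilon J.$$

We may take $r$ arbitrarily close to $r_q$, and $\varepsilon$ arbitrarily small by increasing $\kappa$. Together with the upper bound this proves

$$J=r_q^{\,n}N^{o(1)}. \tag{21}$$

### 5.3. Removing the broadening

We show that, uniformly in $0<\eta\le1$,

$$\eta^{q-1}J(\eta)=J\,N^{o(1)}. \tag{22}$$

For a function $g(H)\ge0$ put $\bar g=\int_{-2}^2g(H-e)\,de$. By (R1),

$$c\langle e^{-|\gamma|}\bar g\rangle\le\langle g\rangle\le C\langle e^{|\gamma|}\bar g\rangle. \tag{23}$$

The levels with $|\lambda_j|>1$ contribute at most $2X(1)$ to $X(\eta)$. Let $g$ be the $q$th power of the remaining contribution. Minkowski's inequality gives $\bar g\le C\eta^{1-q}X(1)^q$. The upper bound in (22) now follows from (23) and (6).

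For the lower bound take $g=X(\eta)^q$. Then

$$\eta^{q-1}\bar g\ge c\sum_{0\le\lambda_j<1}w_j^q\ge c\,A_0^q\,(1+\Theta(1))^{1-q}.$$

Thus $\eta^{q-1}J(\eta)\ge c\langle A_0^q/Y\rangle$, where $Y$ has bounded moments of every order. The event $Y>N^\varepsilon$ contributes $o(1)$ to $\langle A_0^q\rangle$, while $\langle A_0^q\rangle\ge c$. Hence $\eta^{q-1}J(\eta)\ge cN^{-\varepsilon}\langle A_0^q\rangle$.

Finally, the shift and tail estimates of Section 5.1, followed by interpolation, give

$$J\le C\|A_0\|_{q'}^q+C\le CN^\varepsilon\langle A_0^q\rangle .$$

This proves (22).

For finite matrices,

$$\lim_{\eta\to0}\eta^{q-1}J(\eta)=\mathcal N^{q-1}\,\frac{\rho_n}{\rho}\,I_q\int\frac{du}{(1+u^2)^q}.$$

Equations (21) and (22) therefore prove Theorem 1(a). In the orbital model all estimates are uniform for large $K$, so Lemma 2 gives Theorem 1(b). ∎

## 6. Virial expansion

We now divide all energies by $B$, so that $t=1$ and the level density is $B$. The preceding arguments do not depend on the unit of energy, so (16) still gives $r_q$.

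In the orbital model the constant in (R2) becomes $CB$. By (8), $\|Z_B(S)-1\|\le e^{CB|\eta|}-1$. For small $B$ we may thus work in the fixed space $\mathcal X(1,1)$, where $Z_B-1=O(B)$.

### 6.1. Expansion of the fixed point

For a finite matrix $H$ put $\bar P_H=\int(P_{H-e}-1)\,de$. Let $\mathcal F_0$ be the closed span of these functions, and let $\bar P_0$ correspond to a single level.

The linearization of the recursion at $Z=1$ is the compact operator $L_0z=M\,U_0[z(S/M)]$. Integration over $e$ removes the last term of (9). Hence

$$L_0\bar P_H=\langle\bar P_{MH+W}\rangle,\qquad L_0^k\bar P_H=\big\langle\bar P_{M^k(H+\sqrt{s_k}W)}\big\rangle,\qquad s_k=\sum_{j=1}^kM^{-2j}.$$

As $k\to\infty$ the levels separate, and $L_0^k\bar P_H\to(\dim H)\bar P_0$.

A dense subspace projects onto every finite-dimensional spectral subspace. So this convergence shows that $1$ is an algebraically simple eigenvalue of $L_0$ on $\mathcal F_0$, and that the rest of the spectrum lies strictly inside the unit disc. The corresponding projection is $\Pi_0\bar P_H=(\dim H)\bar P_0$.

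Products are given by

$$\bar P_H\bar P_{H'}=\int\big(\bar P_{H\oplus(H'+\omega)}-\bar P_H-\bar P_{H'}\big)\,d\omega .$$

Since dimensions add, the non-linear terms of the recursion take values in $\mathcal F_0\cap\ker\Pi_0$.

Write $Z=1+B\bar P_0+z$ with $z\in\mathcal F_0\cap\ker\Pi_0$. The fixed point equation expresses $(1-L_0)z$ as a bounded polynomial in $B\bar P_0+z$ with no constant or linear term. By the implicit function theorem it has a unique small solution, analytic in $B$.

This solution is $Z_B$. Indeed, let $\xi$ be the stationary process of Proposition 3. By (5) and (8),

$$Z_B-1=\lim_{R\to\infty}\frac1{2R}\big\langle\bar P_{\xi\cap[-R,R]}\big\rangle .$$

Hence $Z_B-1\in\mathcal F_0$ and $\Pi_0(Z_B-1)=B\bar P_0$.

### 6.2. Expansion of the fractal dimensions

The operator $L=L(B)$ is now analytic in $B$. It preserves $\mathcal F_q$, because

$$\bar P_{H'}\bar F_{H,\psi}=\int\big(\bar F_{H\oplus(H'+\omega),\psi}-\bar F_{H,\psi}\big)\,d\omega,\qquad L(0)\bar F_{H,\psi}=M^{q-1}\langle\bar F_{MH+W,\psi}\rangle .$$

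As before, the levels separate under iteration, and

$$\big(M^{1-q}L(0)\big)^k\bar F_{H,\psi}\to\Big\langle\sum_jw_j^q\Big\rangle\bar F_{0,1}.$$

Here $w_j$ are the weights for the matrix $H+W/\sqrt{M^2-1}$.

Thus $M^{q-1}$ is a simple eigenvalue on $\mathcal F_q$, and it strictly dominates the rest of the spectrum. It continues analytically to small $B$. For real $B>0$ it is positive, because the iterates of $\bar F_{0,1}$ have positive numerical parts at real $\eta=y$. By (16) it equals $r_q$. Hence $d_q(B)$ is analytic at zero.

First order perturbation theory involves two levels, at distance $\omega$ and coupled by a matrix element $h$:

$$M^{1-q}r_q=1+(M-1)B\int\langle w^q+(1-w)^q-1\rangle\,d\omega+O(B^2).$$

For fixed $h$ we have $|d\omega|=\frac12|h|\,[w(1-w)]^{-3/2}dw$. The integral equals

$$-2\sqrt\pi\,\langle|h|\rangle\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)},\qquad\langle|h|\rangle=\frac12\sqrt{\frac\pi{M^2-1}} .$$

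This gives (3) and proves Theorem 2. ∎

Each power of $B$ brings in one more level. The coefficient of $B^k$ therefore involves at most $k+1$ interacting levels, as it should in a virial expansion.

## 7. Conclusions

On the hierarchical lattice, the equivalence proposed in [4] is exact for the fractal dimensions with $q>1$. It holds at every coupling and needs no large scale approximation. The parameter to be matched is $B=b\rho(E)$, with the exact density of states. In this parameter the σ-model and all the ensembles (1) have the same virial series, which converges for small $B$.

The maximum principle (14) uses the unitary symmetry, and the closed recursion uses the hierarchy. We have not treated the other symmetry classes, the moments with $q\le1$, or the translation invariant power-law model of [4].

## Appendix A. Bounds on the superfields and the propagator

**Superfields.** Put

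$$R_j=(\lambda_j-S_B)^{-1},\qquad D_j=\lambda_j-S_F-\beta R_j\alpha,\qquad\mu_j=(\lambda_j^2+|\eta|^2)^{1/2}.$$

On $\Omega_a$ we have $\|R_j\|\le C/\mu_j$ and $\|D_j\|\le C\mu_j$. The Schur complement formula gives $P=\prod_jP_j$ and $\mathsf X=X(\eta)+\sum_jw_j\theta_j$, where

$$P_j=\frac{\det D_j}{\lambda_j^2+\eta^2},\qquad\theta_j=\frac1{2i}(\nu^*R_j\alpha)\,D_j^{-1}\,(\beta R_j\nu).$$

The two outer factors of $\theta_j$ are odd vectors with two components. Hence $\theta_j^3=0$, and both $\theta_j$ and $\theta_j^2$ have only one power of $\det D_j$ in the denominator. It is cancelled by $P_j$. Since $\det D_j=\lambda_j^2+\mathbf y^2+O(1)$, we obtain

$$\|P_j-1\|\le C|\eta|^2\mu_j^{-2},\qquad\|P_j\theta_j\|\le C\mu_j^{-3},\qquad\|P_j\theta_j^2\|\le C\mu_j^{-6}.$$

On $\Omega_a$ we also have $\mathrm{Re}\,X(\eta)\asymp|X(\eta)|\asymp X(|\eta|)$ and $\sum_jw_j\mu_j^{-3}\le CX(|\eta|)$. The finite expansion

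$$F=P\sum_{k\le4}\binom qkX(\eta)^{q-k}\Big(\sum_jw_j\theta_j\Big)^k$$

proves holomorphy and the first two bounds in (8). Differentiation along the segment from $\tilde w$ to $w$ proves the third. The derivative $\partial_{u'}$ acts only on the $D_j$, and its action on the $j$th factor multiplies the bound by at most $C/\mu_j$.

**Propagator.** Let $T_s$ be the evolution generated by $\frac14(\Delta_{\mathbf y}-\partial_\eta^2)$. For any $a'\ge0$ it has the representation

$$T_sf(\eta,\mathbf y)=\frac1{i\pi^2s^2}\int_{\mathbb R^3}d\mathbf c\int d\zeta\;e^{(\zeta^2-\mathbf c^2)/s}f(\eta+\zeta,\mathbf y+\mathbf c),$$

with the contour $\zeta=a'+\frac14(|v|+|\mathbf c|)+iv$, $v\in\mathbb R$. This shift maps $\Omega_a$ into $\Omega_{a+a'}$, and

$$\mathrm{Re}(\zeta^2-\mathbf c^2)\le2a'^2-\tfrac34(v^2+\mathbf c^2).$$

For $s\le t$, the norm of $T_s$ from $\mathcal X(a+a',\kappa)$ to $\mathcal X(a,\kappa)$ is therefore at most $Ce^{2a'^2/s}$. The same holds for $\eta^{-1}T_s\eta$. Integration by parts along the contour shows that bounded solutions obey Duhamel's formula.

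The remaining terms of (10) are bounded operators. Their Dyson series, with $a'=0$, converges on each $\mathcal X(a,\kappa)$. In its $k$th term one time interval has length at least $t/(k+1)$. Taking $a'=M-\frac12$ on that interval costs a factor $e^{C(k+1)/t}$. The series still converges because of the factor $1/k!$. This proves (11).

## Appendix B. Proof of Lemma 4

We mark the places where the spectrum contains an isolated copy of the spectrum $0=\lambda_1^\circ<\dots<\lambda_k^\circ$ of $H^\circ$. For a configuration $\xi$ put

$$\mathcal W(\xi)=\sup_{\eta\ge1/2}\exp\big(C\Theta(\eta)-\kappa_1\eta\big),$$

with $C$ from (8). By (5), we can choose $\kappa_1$ so that $\langle\mathcal W^2\rangle$ is bounded even with $\kappa_1/2$ in place of $\kappa_1$. For large $\kappa$, the norm of $F$ in $\mathcal X(\frac12,\kappa/2)$ is at most $CX(1)^q\mathcal W$.

Call a level *good* if the configuration $\zeta$ seen from it has three properties:

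1. It contains $k$ points, the first being $0$, within $\delta$ of $\lambda^\circ_1,\dots,\lambda_k^\circ$.
2. Its other points satisfy $\sum\lambda^{-2}\le\delta$.
3. $\int\mathcal W(\zeta+e)(1+e^2)^{-1}de\le C_1$.

Give each such cluster the weights of $\psi^\circ$, and all other levels the weight zero.

**Good levels have positive density.** We show this for a constant $C_1$ independent of $\delta$. Let $R$ be large. The Paley–Zygmund and Markov inequalities give an event of probability at least $c_0$, independent of $R$, on which:

- the number $m$ of levels in $[-R,R]$ lies between $R$ and $CR$;
- the exterior levels satisfy $\sum\lambda^{-2}\le C/R$;
- the exterior levels satisfy the bound in property 3, with a constant $C$ and with $\kappa_1/2$.

Suppose that $k$ interior levels are very close to the $\lambda_i^\circ$, and that the others are almost equally spaced in $(R/2,R)$. Around any energy they add at most $k+C(1+\eta)$ to $\Theta(\eta)$. If $\kappa_1$, $C_1$ and $R\delta$ are large, the level near zero is then good. The choice of $\kappa_1$ does not depend on $H^\circ$.

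It remains to bound the conditional probability of this arrangement from below. The eigenvalue density of $A+\sqrt tW$ is proportional to

$$\Delta(\lambda)^2e^{-|\lambda|^2/2t}\int dU\,e^{\mathrm{Tr}(AU\lambda U^*)/t},$$

where $\Delta$ is the Vandermonde determinant. The last factor is log-convex, and this survives averaging over $A$. Given the exterior levels, the interior ones thus have a density $\Delta^2e^\phi$ on $(-R,R)^m$, with

$$\mathrm{Hess}\,\phi\ge-\frac1t-2\sum_{\rm exterior}\mathrm{dist}(\lambda_j,[-R,R])^{-2}.$$

By (R2), outside an event of probability $c_0/2$ the right side is at least $-C_R$, and a fixed smaller cube has conditional probability at least $\frac12$.

The Hessian bound and the normalization bound $\phi$ from above on compact subsets, since a large value at one point forces large values on a half-ball. At some point of the smaller cube, $\phi\ge-C_R$. Convexity of $\phi+C_R|\lambda|^2$ then bounds $\phi$ from below on the whole cube. The required arrangement therefore has probability at least $c(\delta)>0$, uniformly in $n$ and $K$.

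**The average of $F$.** Let $F_c$ be obtained by keeping only the weights of the cluster $c$, located at $e_c$. Good levels are at least $\delta^{-1/2}$ apart. Thus $X(1)\le C$, and all clusters except the one nearest to the origin contribute at most $C\delta$ to $X(1)$. By (8),

$$\Big\|F-\sum_cF_c\Big\|\le C\delta^{\min(1,q-1)}\,\mathcal W\sum_c\frac1{1+e_c^2}. \tag{24}$$

Let $\iota_e(d\zeta)\,de$ be the intensity of good levels at $e$ that see the configuration $\zeta$. By (R1) and (R2), $\iota_e$ differs from $\iota_0$ by at most $C|e|/\ell$ in total variation. Hence the mass $\iota$ of $\iota_0$ is bounded below by a positive constant depending on $\delta$.

For fixed $\delta$, distant clusters contribute uniformly little, since $\langle\mathcal W^2\rangle\le C$. We may therefore replace $\iota_e$ by $\iota_0$ with an error $o(1)$. Using (24) and property 3, we obtain

$$\langle F\rangle=\int\iota_0(d\zeta)\int F_{\zeta+e}\,de+O\big(\iota\,\delta^{\min(1,q-1)}\big)+o(1),$$

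where only the central cluster of $\zeta$ is marked.

By property 3, the inner integral is bounded in $\mathcal X(\frac12,\kappa/2)$. Its tail $|e|>e_0$ is $O(e_0^{-2(q-1)})$. By properties 1 and 2, it converges to $\bar F_{H^\circ,\psi^\circ}$ as $\delta\to0$, uniformly over good $\zeta$. Choosing first $\delta$ small, and then $n$ large (together with $K$ in the orbital model), proves the lemma. ∎
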